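# COMMUNITY INFERENCE WITH HIDDEN NODES: A SHARP SAMPLING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communities can be inferred from low-pass graph signals recorded at a random fraction $p$ of the nodes. We determine how small $p$ can be. For white excitation and low-pass coefficient $\eta$, the existing principal component method can fail completely whenever $p<\eta^2$. We show that the true threshold for estimating the community subspace is
$$p^\star=\eta^4/(2-\eta^2)^2,$$
and we find the exact limiting minimax error at every $p$. It is attained by an estimator that reweights walks among the observed nodes, with no random graph model assumed. Two well separated communities can be weakly recovered above $p^\star$, and for $\eta^2\le1/2$ no method does so below it. For arbitrary excitations, including low-rank ones, we give a non-asymptotic bound that needs $p$ only of order $\eta^4$.

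***Index Terms*—** graph signal processing, community inference, hidden nodes, minimax risk, phase transition

## 1. INTRODUCTION

Diffusion and opinion dynamics suppress the high graph frequencies of their inputs. The covariance of their outputs therefore carries the Laplacian eigenvectors used in spectral clustering, and communities can be found without learning the edges [1]. In a large network, however, most nodes are never measured.

Wai, Eldar, Ozdaglar and Scaglione [2] proposed to cluster the top $K$ eigenvectors of the observed covariance. Their main result [2, Prop. 1] bounds the subspace error by
$$O\Big(\sqrt K\,\frac{\max_{k\le K}h_k}{\min_{k\le K}h_k}\,\eta\Big)\tag{1}$$
plus a covariance estimation term, where the $h_k$ are the filter gains. The journal version [3] and the later work [4] use bounds of the same form. Such bounds do not say how many nodes must be observed, and [4] lists an explicit dependence on this number as future work for its detection problem.

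Related questions arise in matrix sampling. The decay of norms under random restriction [5] suggests a threshold of order $\eta^4$, but not its value. Detection thresholds are known for low-rank matrices whose *entries* are sampled independently [6]. Free decompression [7] extrapolates eigenvalue distributions from a principal submatrix under a freeness assumption. Here whole rows and columns are missing, and the interference is an arbitrary deterministic matrix, possibly of full rank.

This paper makes three contributions. First, we replace (1) by a bound that is explicit in $p$ and whose leading terms do not contain the gain ratio. Second, for white excitation we find the exact minimax error. Third, we show that $p^\star$ is also the threshold for recovering two communities when $\eta^2\le1/2$.

Several ingredients are borrowed. The weights are those of Horvitz and Thompson [8], applied to walks under entry sampling in [9]. Estimating by a polynomial and then rounding follows [10]. The lower bounds use an outlier calculation in the style of [11], the optimality of spectral estimators under rotation invariance [12], and the conditional second moment method [13]. The main new step is an operator representation of the weights, which controls walks of every length with the sharp constant.

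**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-ones vector.

## 2. SYSTEM MODEL

We use the model of [2]. A weighted undirected graph on $N$ nodes has Laplacian $L=V\Lambda V^\top$, with eigenvalues in increasing order and $v_1=\mathbf 1/\sqrt N$. Write $V=(V_K\ V_{N-K})$. The signals are
$$y^\ell=\mathcal Hx^\ell+w^\ell,\qquad \mathcal H=V\,\mathrm{Diag}(h)\,U^\top,\qquad \ell=1,\dots,m,$$
where $U$ is orthogonal, $h\ge0$, $x^\ell$ has covariance $C_x$, and $w^\ell$ is noise.

**Definition 1.** The operator $\mathcal H$ is $(K,\eta)$ low-pass if $\max_{k>K}h_k\le\eta\min_{k\le K}h_k$, where $0<\eta<1$.

Let $C=\mathcal HC_x\mathcal H^\top$ and $\widehat C=m^{-1}\sum_\ell y^\ell(y^\ell)^\top$. Node $i$ belongs to $V_{\sf obs}$ when $\xi_i=1$. The $\xi_i$ are i.i.d. Bernoulli$(p)$ with $0<p<1$, independent of the signals. Only the block $\widehat C_{\sf o,o}$ indexed by $V_{\sf obs}$ is available. Put $n=pN\ge3$ and $n_{\sf o}=|V_{\sf obs}|$. In the upper bounds, the signals are held fixed when taking expectations.

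Let $\mu/N$ bound the squared row norms of $V_K$. For $K$ isolated communities of equal size, $\mu=K$. We consider two tasks.

**P1. (Subspace estimation.)** Estimate the orthogonal projector $P$ onto the range of $\mathrm{Diag}(\xi)V_K$. Up to zero padding, this is the matrix $Q_{{\sf o},K}Q_{{\sf o},K}^\top$ of [2].

**P2. (Weak recovery.)** For two equal communities with labels $s\in\{\pm1\}^N$, output signs $\hat s_i$ such that $\mathbb E|\sum_{i\in V_{\sf obs}}\hat s_is_i|/n$ stays bounded away from zero as $N\to\infty$.

A bound for P1 gives a clustering guarantee as in [2, Prop. 2]. The objective there is $F_{\sf obs}(\mathcal C)=\|(I-\Pi_{\mathcal C})P\|_F$, where $\Pi_{\mathcal C}$ averages within the parts of $\mathcal C$. It is 1-Lipschitz in $P$. Hence any partition $\widehat{\mathcal C}$ that is $(1+\epsilon)$-optimal for an estimate $\widehat P$ satisfies
$$F_{\sf obs}(\widehat{\mathcal C})\le(1+\epsilon)\min F_{\sf obs}+(2+\epsilon)\|\widehat P-P\|_F .$$

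## 3. BLIND COMMUNITY INFERENCE FROM REWEIGHTED WALKS

Sampling shrinks the energy of a community eigenvector by the factor $p$, while a localized high-frequency eigenvector can survive intact. This limits the principal component method. All proofs are in the appendix.

**Proposition 1.** *Fix $K$ and $p<\eta^2$. There are graphs with $K$ equal isolated communities, and $(K,\eta)$ low-pass filters with $h_1=\dots=h_K=1$, for which the following holds under $C_x=I$ with probability tending to one. The matrix $C_{\sf o,o}$ has a positive $K$th eigengap, and its top $K$ eigenvectors are orthogonal to the range of $P$.*

In particular, the constant in (1) must depend on $p$, growing at least like $p^{-1/2}$.

To pass this barrier, we estimate a spectral projector of the *full* matrix. For a symmetric $M$ and a polynomial $q(z)=\sum_{t=0}^dq_tz^t$, define
$$[W(M)]_{ij}=p\sum_{t=0}^dq_t\sum_{\substack{i_0,\dots,i_t\in V_{\sf obs}\\ i_0=i,\ i_t=j}}\frac{M_{i_0i_1}\cdots M_{i_{t-1}i_t}}{p^{|\{i_0,\dots,i_t\}|}} .\tag{2}$$
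This depends only on $M_{\sf o,o}$, and $\mathbb EW(M)=p\,q(M)$.

The polynomial is chosen from two parameters, $\rho\in(0,1)$ and $\kappa\ge1$. Let $\mathcal D_0$ be the complex disc $|z|\le(2\rho+1)/3$. Let $\mathcal D_1$ be the closed disc with diameter $[(\rho+2)/3,\,2\kappa]$. We take $q$ real with
$$|q|\le\frac1{\kappa n}\ \text{ on }\mathcal D_0,\qquad|q-1|\le\frac1{\kappa n}\ \text{ on }\mathcal D_1.\tag{3}$$
Degree $d=O_{\rho,\kappa}(\log n)$ suffices. Indeed, Runge's theorem gives a real polynomial $\tilde q$ with accuracy $1/10$ on both discs. For odd $r$, the polynomial $\sum_{j>r/2}\binom rj\tilde q^{\,j}(1-\tilde q)^{r-j}$ then has accuracy $(2/3)^r$.

### 3.1. Subspace Estimation [cf. P1]

The rank condition of [2] says that $\gamma:=\lambda_{\min}(U_K^\top C_xU_K)>0$. Put $\chi^2=\|C_x\|/\gamma$ and
$$\Delta=\|\widehat C-C\|,\qquad\Delta_\perp=\|V_{N-K}^\top(\widehat C-C)V_{N-K}\|.$$

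**Proposition 2.** *Let $\mathcal H$ be $(K,\eta)$ low-pass, in units where $1\le\gamma\min_{k\le K}h_k^2\le2$. Take $\rho=1/2$ and $\kappa\ge2\|C\|+1$. There are absolute constants $c_0,c_1>0$ such that, whenever*
$$\mathcal E:=\chi\eta+\Delta+\frac{\chi^2\eta^2+\Delta_\perp}{\sqrt p}+K\sqrt{\frac{(d+1)\mu}{n}}\le c_0,$$
*we have $\big(\mathbb E\|W(2\widehat C)-P\|_F^2\big)^{1/2}\le c_1\sqrt K\,\mathcal E$.*

Thus the requirement that the filter places on $p$ is $p\gg\chi^4\eta^4$. The gain ratio of (1) enters the bound only through $d$, in a term that vanishes as $n$ grows. The errors $\Delta,\Delta_\perp$ refer to the full sample covariance and are not in general comparable with the estimation term of [2]. The improvement concerns the error that remains however many signals are collected.

For white excitation the answer is exact. Fix $K\ge2$, $\eta$, and known numbers $1\le h_1\le\bar h$. Let $\mathcal F_N$ consist of all graphs and operators with
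$$C_x=I,\qquad h_2,\dots,h_K\in[1,\bar h],\qquad h_{K+1},\dots,h_N\le\eta,\tag{4}$$
and $\mu\le\log^2N$. The following is our main result.

**Proposition 3.** *Fix $p\in(0,1)$ and let*
$$R=\min\Big\{1,\ \frac{1-p}{p}\cdot\frac{\eta^4}{4(1-\eta^2)}\Big\}.$$
*With the infimum over all estimators based on $V_{\sf obs}$ and $C_{\sf o,o}$,*
$$\lim_{N\to\infty}\ \inf_{\widehat P}\ \sup_{\mathcal F_N}\ \mathbb E\|\widehat P-P\|_F^2=(K-1)\,R\,(2-R).\tag{5}$$

We have $R<1$ exactly when $p>p^\star$. For $p\le p^\star$, the minimax error is that of the trivial estimate $P_1$, the projector onto the constant vector on $V_{\sf obs}$. For $p>p^\star$, the limit is attained by
$$\widehat P=P_1+(1-R)^2W(M),\qquad M=\frac{\widehat C-\frac{\eta^2}2I-(h_1^2-\frac{\eta^2}2)v_1v_1^\top}{1-\frac{\eta^2}2-\bar\Delta},\tag{6}$$
with $\sqrt{p^\star/p}<\rho<1$ and $\kappa=3\bar h^2$.

In (6), $\widehat C$ may be any symmetric matrix independent of $\xi$ with $\|\widehat C-C\|\le\bar\Delta\to0$. An example is the sample covariance of enough signals, minus the noise covariance. The lower bound grants the exact $C_{\sf o,o}$, so it also covers any number of Gaussian signals.

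### 3.2. Recovery of Two Communities [cf. P2]

Let $K=2$. The RatioCut of a balanced partition $s$ is $\delta^\star=s^\top Ls/N$. Fix a positive sequence $\epsilon_N\to0$, and consider all instances satisfying (4) and $\delta^\star<\epsilon_N\lambda_3(L)$. No bound on $\mu$ is imposed.

**Proposition 4.** *Fix $p$ and $\eta$.*

*(a) If $p>p^\star$, weak recovery is achievable uniformly over this class, from the same data as in (6).*

*(b) If $p<p^\star$ and $\eta^2\le1/2$, no estimator achieves it uniformly over this class, even given $C_{\sf o,o}$.*

Part (b) holds even though the communities are arbitrarily well separated. The obstruction comes from the hidden nodes.

### 3.3. Computation Complexity

The sum (2) can be evaluated by simulation and extrapolation, in the spirit of [14]. Form $T$ by keeping each observed node independently with probability $x$. The mean of the zero-padded matrix $q(M_{T,T})$ is a polynomial in $x$ of degree at most $d+1$. Its value at $x=1/p$ is $W(M)/p$.

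Lagrange extrapolation from $d+2$ equally spaced points of $[0,1]$ amplifies errors by at most $(2e/p)^{d+1}$. In our applications $\|M\|=O(\kappa)$, so $\|q(M_{T,T})\|\le e^{O(d)}$. Hence $n^{O(\log(2/p))}$ random subsets give $W(M)$ with mean square error $O(1/n)$. The running time is polynomial for fixed $p,\rho,\kappa$, although the exponent is large.

## 4. NUMERICAL EXAMPLES

The following values are computed from the formulas above and are not simulations.

| $\eta$ | Principal components can fail below $\eta^2$ | Threshold $p^\star$ |
|---|---|---|
| $1/\sqrt2$ | 50% | 11.1% |
| 0.5 | 25% | 2.04% |
| 0.3 | 9% | 0.22% |
| 0.1 | 1% | 0.0025% |

For $K=2$, $\eta=0.5$ and $p=0.2$, the minimax error (5) is $23/144\approx0.16$. The worst-case squared error of the principal component method is $4$.

## 5. CONCLUSION

The fraction of nodes needed for blind community inference is quartic in the low-pass coefficient, and reweighted walks attain the exact minimax subspace error. The exact results assume white excitation and fixed $p$. Unlike the method of [2], the estimators need $p$ and the stated bounds on the gains. Proposition 4(b) for $\eta^2>1/2$ and the optimal number of signals remain open.

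## 6. REFERENCES

[1] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," arXiv:1809.01485.

[2] H.-T. Wai, Y. C. Eldar, A. E. Ozdaglar, and A. Scaglione, "Community inference from graph signals with hidden nodes," *ICASSP*, 2019.

[3] ——, "Community inference from partially observed graph signals: Algorithms and analysis," *IEEE Trans. Signal Process.*, vol. 70, pp. 2136–2151, 2022.

[4] H.-S. Nguyen and H.-T. Wai, "On detecting low-pass graph signals under partial observations," arXiv:2405.10001.

[5] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, 2007.

[6] C. Bordenave, S. Coste, and R. R. Nadakuditi, "Detection thresholds in very sparse matrix completion," arXiv:2005.06062.

[7] S. Ameli, C. van der Heide, L. Hodgkinson, and M. W. Mahoney, "Spectral estimation with free decompression," arXiv:2506.11994.

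[8] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *JASA*, 1952.

[9] A. Khetan and S. Oh, "Spectrum estimation from a few entries," arXiv:1703.06327.

[10] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," *FOCS*, 2017.

[11] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[12] J. Barbier, F. Camilli, M. Mondelli, and M. Sáenz, "Bayes-optimal limits in structured PCA, and how to reach them," arXiv:2210.01237.

[13] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," arXiv:1807.00891.

[14] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *JASA*, 1994.

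[15] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, 1980.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982, Sec. 3.3.

[17] I. M. Johnstone, "Multivariate analysis and Jacobi ensembles: Largest eigenvalue, Tracy–Widom limits and rates of convergence," *Ann. Statist.*, 2008.

## APPENDIX

### A. Proof of Proposition 1

Take $K$ disjoint equal cliques with unit weights. Choose $\lfloor\sqrt N\rfloor$ disjoint edges and lower their weights by distinct amounts in $(0,1)$. Each chosen edge $ij$ gives a Laplacian eigenvector $(e_i-e_j)/\sqrt2$ with a simple eigenvalue.

Fix $\tau$ with $\max(p,\eta^2/2)<\tau<\eta^2$. Give the filter gain one on $\ker L$, distinct squared gains in $[\tau,\eta^2]$ on the edge vectors, and gain zero elsewhere.

With probability tending to one, more than $K$ chosen edges have both ends observed. Their vectors are eigenvectors of $C_{\sf o,o}$ with distinct eigenvalues at least $\tau$, and they are orthogonal to the range of $P$.

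The rest of $C_{\sf o,o}$ is $A+D$. Here $A=(V_KV_K^\top)_{\sf o,o}$ has norm $p+o(1)$, and $D$ is diagonal with at most $\sqrt N$ nonzero entries, each at most $\eta^2/2$. Since $\|A^{1/2}D^{1/2}\|^2\le\mathrm{tr}(AD)=o(1)$, we get $\|A+D\|\le\max(p,\eta^2/2)+o(1)<\tau$. So the top $K$ eigenvectors are edge vectors. ∎

### B. The Walk Estimate

Let $\Psi\in\mathbb R^{N\times k}$ have orthonormal columns and squared row norms at most $\mu/N$. Let $P_\Psi$ project onto the range of $\mathrm{Diag}(\xi)\Psi$. If $\Theta=\Psi^\top M\Psi$ is invertible, then
$$M=(\Psi+F)\Theta(\Psi+F)^\top+B,\qquad\Psi^\top F=0,\quad B\Psi=0,$$
where $F=(I-\Psi\Psi^\top)M\Psi\Theta^{-1}$ and $B$ is the Schur complement.

**Lemma 1.** *Suppose $I\preceq\Theta\preceq\kappa I$ and $\|B\|\le\beta\le\rho\sqrt p$. Put*
$$\delta=\sqrt{\frac{(d+1)\mu}n},\qquad\varepsilon=k\delta+\|F\|+\frac{\|F\|^2}{\sqrt p},\qquad R_\beta=\frac{\beta^2(1-p)}{p(1-\beta^2)}.$$
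*If $\varepsilon$ is below a constant depending only on $\rho$, then*
$$\big(\mathbb E\|(1-R_\beta)^2W(M)-P_\Psi\|_F^2\big)^{1/2}\le\sqrt{kR_\beta(2-R_\beta)}+O_\rho\big(\sqrt k(\varepsilon+\beta\sqrt\delta)\big).$$

*Proof.* Implied constants depend only on $\rho$. Rotate the columns so that $\Theta=\mathrm{Diag}(\theta_a)$.

**Step 1: the weights as operators.** Let $\phi_S=\prod_{i\in S}(\xi_i-p)/\sqrt{p(1-p)}$ be the usual orthonormal basis of functions of $\xi$. Define $X_if=(\xi_i/p)\,\mathbb E_if$, where $\mathbb E_i$ averages over $\xi_i$. Then
$$X_i\phi_S=\phi_S+\sqrt{1/p-1}\,\phi_{S\cup\{i\}}\quad(i\notin S),\qquad X_i\phi_S=0\quad(i\in S).$$
The $X_i$ are commuting idempotents with $\|X_i\|=\|X_i-I\|=p^{-1/2}$. The function $X_{i_0}\cdots X_{i_t}1$ is the product of $\xi_i/p$ over the *distinct* indices.

Compress each $X_i$ to the complex span $\mathcal K$ of the $\phi_S$ with $|S|\le d+1$. No $X_i$ lowers degree, so compression respects products. The compressed operators generate a commutative algebra. Let $X=\mathrm{Diag}(X_1,\dots,X_N)$. Then $W(M)$ is $pXq(MX)$ applied entrywise to the function $1$, and we identify the two.

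For a matrix $A$ over this algebra, let $A^\top$ be its transpose, with no adjoints taken, and set $|A|_2^2=\sum_{ij}\mathbb E|A_{ij}1|^2$. Commutativity gives $(AA')^\top=A'^\top A^\top$. Also $|A^\top|_2=|A|_2$ and $|AA'|_2\le\|A\|\,|A'|_2$. If $A$ has $k$ columns, then $|A|_2\le\sqrt k\|A\|$. For $A,A'$ with $k$ columns it follows that
$$|ASA'^\top|_2\le\sqrt k\,\|A\|\,\|S\|\,\|A'\|.\tag{7}$$

We also have
$$\|\Psi^\top(X-I)\|\le\delta.\tag{8}$$
To see this, note that $g_i=(X_i-I)f_i$ has coefficients $\hat g_i(S)$ only on sets $S\ni i$. Writing $\Psi_i$ for the rows of $\Psi$, Cauchy–Schwarz gives
$$\sum_S\Big\|\sum_{i\in S}\Psi_i\,\hat g_i(S)\Big\|^2\le\frac{(d+1)\mu}N\sum_i\|g_i\|^2\le\delta^2\sum_i\|f_i\|^2.$$

**Step 2: isolating the signal.** Let $\Omega$ be the complement of the interiors of $\mathcal D_0$ and $\mathcal D_1$. Since $\|BX\|\le\rho$, the resolvent $T(z)=(z-BX)^{-1}$ has norm $O(1/|z|)$ on $\Omega$. Its Neumann series shows that $(XT)^\top=XT$ and $\Psi^\top T=\Psi^\top/z$. Therefore
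$$(\Psi+F)^\top XT(\Psi+F)=I/z+O(\varepsilon/|z|).$$
Here (8) handles the terms beginning with $\Psi^\top$. The term $F^\top XT\Psi$ is the transpose of one of these, and transposing a $k\times k$ matrix increases its norm by at most a factor $k$. The last term is $O(\|F\|^2/(\sqrt p\,|z|))$.

On $\Omega$ we have $|z-\theta_a|\ge(1-\rho)\theta_a/3$, so $S_0=(\Theta^{-1}-I/z)^{-1}$ has norm $O(|z|)$. For small $\varepsilon$, the inverse
$$S=\big(\Theta^{-1}-(\Psi+F)^\top XT(\Psi+F)\big)^{-1}$$
thus exists on $\Omega$, and $\|S-S_0\|=O(\varepsilon|z|)$. By Woodbury's identity, $MX$ has no spectrum in $\Omega$, and
$$pX(z-MX)^{-1}=pXT+\Gamma S\Gamma^\top,\qquad\Gamma=\sqrt p\,XT(\Psi+F),\quad\|\Gamma\|=O(1/|z|).$$

Multiply by $q(z)/(2\pi\mathrm i)$ and integrate around both discs. The result is $W(M)$. The term $pXT$ is holomorphic on $\mathcal D_1$, and $|pXT|_2=O(\sqrt n)$ on $\partial\mathcal D_0$. So (3) and (7) give, in the norm $|\cdot|_2$,
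$$W(M)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D_1}\Gamma S\Gamma^\top dz+O(\sqrt{k/n}).$$

Since $S\to\Theta$ at infinity, the integrand decays like $|z|^{-2}$. The integral is therefore minus the integral over $\partial\mathcal D_0$. On that circle, replace $S$ by $S_0$ and $\Gamma$ by $\sqrt pXT\Psi$. By (7) this costs $O(\sqrt k\varepsilon)$. Moving the contour back and taking residues at the $\theta_a$ yields
$$|W(M)-W_0|_2=O(\sqrt k\varepsilon),\qquad W_0=pXZ(XZ)^\top,\tag{9}$$
where column $a$ of $Z$ is $\theta_aT(\theta_a)\Psi e_a$.

**Step 3: the sharp norm bound.** We have $Z=\Psi+BXZ\Theta^{-1}$. Hence $\Psi^\top Z=I$, and $\zeta=\|Z\|$ lies in $[1,1/(1-\rho)]$. For $f\in\mathcal K^k$ put $g=\Theta^{-1}f$. Using $B\Psi=0$ and then (8),
$$\begin{aligned}\|Zf\|^2&\le\|f\|^2+\beta^2\big(\|XZg\|^2-\|\Psi^\top XZg\|^2\big)\\&\le\|f\|^2+\beta^2(\zeta^2/p-1+2\delta\zeta)\|g\|^2.\end{aligned}$$
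The last bracket is positive and $\|g\|\le\|f\|$. Taking the supremum over $f$ gives
$$\zeta^2\le\frac{1-\beta^2}{1-\beta^2/p}+O(\beta^2\delta)=\frac1{1-R_\beta}+O(\beta^2\delta).$$
By (7), $|W_0|_2^2\le k\zeta^4$.

**Step 4: the risk.** Put $P_0=\mathrm{Diag}(\xi)\Psi\Psi^\top\mathrm{Diag}(\xi)/p$. It has the same range as $P_\Psi$. Computing second moments gives
$$\mathbb E\|P_0\|_F^2\le k+\frac{k\mu}n,\qquad\mathbb E\|P_0-P_\Psi\|_F^2\le\mathbb E\Big\|\frac{\Psi^\top\mathrm{Diag}(\xi)\Psi}p-I\Big\|_F^2\le\frac{k\mu}n.\tag{10}$$

If a monomial $A$ in the operators contains $X_i$ and $X_j$, then $\mathbb E[\xi_i\xi_j\,A1]=1$. Compression does not affect this, because $\xi_i\xi_j\in\mathcal K$. So $\mathbb E[\xi_i\xi_j(W_0)_{ij}1]$ is found by setting $X=I$ in the Neumann series, which gives $p(\Psi\Psi^\top)_{ij}$. Thus $\mathbb E\langle W_0,P_0\rangle=k$, and
$$\mathbb E\|(1-R_\beta)^2W_0-P_0\|_F^2\le k-k(1-R_\beta)^2+O(k\beta^2\delta+k\delta^2).$$
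Combining this with (9) and (10) proves the lemma. ∎

### C. Proofs of the Upper Bounds

**Proposition 2.** Take $\Psi=V_K$ and $M=2\widehat C$. Use subscripts $1,2$ for blocks in the basis $(V_K,V_{N-K})$. Then $C_{11}\succeq I$ and $\|C_{22}\|\le2\chi^2\eta^2$. As $\Delta\le1/2$, we have $I\preceq\Theta\preceq\kappa I$.

Since $M\succeq0$, both $B$ and $F\Theta F^\top$ lie between $0$ and $M_{22}$. Thus $\|B\|$ and $\|F\|^2$ are at most $\beta:=4\chi^2\eta^2+2\Delta_\perp$. Likewise $F_0=C_{21}C_{11}^{-1}$ has norm at most $\sqrt2\chi\eta$. With $E=\widehat C-C$,
$$F-F_0=(E_{21}-F_0E_{11})\widehat C_{11}^{-1},$$
so $\|F\|=O(\chi\eta+\Delta)$.

Lemma 1 now applies with $\varepsilon=O(\mathcal E)$ and $R_\beta\le\beta^2/p=O(\mathcal E^2)$. Removing the factor $(1-R_\beta)^2$ multiplies the bound by $O(1)$ and adds $O(\sqrt KR_\beta)$. ∎

**Proposition 3, upper bound.** The estimate $P_1$ has squared error at most $K-1$, which settles $p\le p^\star$.

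For $p>p^\star$, take $\Psi=(v_2,\dots,v_K)$ and $M$ from (6). Uniformly over $\mathcal F_N$,
$$I\preceq\Theta\preceq\kappa I,\qquad\|F\|=o(1),\qquad\|B\|\le\frac{\eta^2}{2-\eta^2}+o(1).$$
Lemma 1 applies with $R_\beta=R+o(1)$ and $\varepsilon=o(1)$. Finally, (10) applied to $V_K$, $v_1$ and $\Psi$ gives $\mathbb E\|P-P_1-P_\Psi\|_F^2\to0$. ∎

**Proposition 4(a).** The squared distance from $s/\sqrt N$ to $\mathrm{span}(v_1,v_2)$ is at most $\delta^\star/\lambda_3(L)$. So a rotation within $O(\sqrt{\epsilon_N})$ of the identity fixes $v_1$ and sends $v_2$ to $\pm s/\sqrt N$. After increasing $\bar\Delta$ by $O(\sqrt{\epsilon_N})$, the preceding proof applies with $\Psi=s/\sqrt N$.

Project the observed block of $(1-R)^2W(M)$ onto the convex set $\{A\succeq0,\ \mathrm{tr}A\le1\}$. This does not increase its distance to $s_{\sf o}s_{\sf o}^\top/n_{\sf o}$. The result $A$ therefore satisfies
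$$\mathbb E[s_{\sf o}^\top As_{\sf o}/n_{\sf o}]\ge\alpha-o(1),\qquad\alpha=(1-R)^2/2.$$

Draw a unit eigenvector $x$ of $A$ with probability equal to its eigenvalue, and put $x=0$ with the remaining probability. Then $\mathbb E|\langle x,s_{\sf o}\rangle|/\sqrt{n_{\sf o}}\ge\alpha-o(1)$. Draw signs $\hat s_i$ whose means are $2\alpha\sqrt{n_{\sf o}}\,x_i$ clipped to $[-1,1]$. Clipping changes a number $y$ by at most $y^2/4$. So the expected absolute overlap is at least $2\alpha^2-\alpha^2-o(1)$. ∎

### D. Lower Bound in Proposition 3

From now on $\beta=\sqrt{p^\star}$, $\theta=1/\beta$ and $k=K-1$. Random limits are in probability.

**The prior.** Let $\Psi$ be a uniformly random orthonormal $k$-frame in $\mathbf 1^\perp$. On the orthogonal complement of $(\mathbf 1,\Psi)$, let $J$ be a uniformly rotated symmetric matrix with eigenvalues $\pm1$, of multiplicities $r_\pm\sim(1\mp\beta)N/2$. Let $\Pi$ project onto its $+1$ eigenspace. Set
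$$C=h_1^2v_1v_1^\top+\Psi\Psi^\top+\eta^2\Pi,\qquad L=NI-\mathbf 1\mathbf 1^\top-\Psi\Psi^\top-\tfrac12\Pi.\tag{11}$$
The matrix $L$ has zero row sums and nonpositive off-diagonal entries, so it is a Laplacian. It has $V_K=(v_1,\Psi)$, and $\mathcal H=C^{1/2}$ is a polynomial in $L$.

The instance lies in $\mathcal F_N$ with probability $1-o(1)$. Estimators may be assumed bounded, by projection onto a Frobenius ball. It therefore suffices to bound the Bayes risk.

**The observation.** Condition on $V_{\sf obs}$, with $n_{\sf o}/N\to p$. Let $\mathcal S$ be the projection of $\mathbb R^{V_{\sf obs}}$ onto $\mathbf 1^\perp$. On $\mathbf 1^\perp$ we have $2C/\eta^2-I=\theta\Psi\Psi^\top+J$. Observing $C_{\sf o,o}$ is equivalent to observing the compression $Y$ of this matrix to $\mathcal S$.

Let $w\in\mathbb R^{n_{\sf o}\times k}$ be the projection of $\Psi$ onto $\mathcal S$, in orthonormal coordinates. A polar decomposition gives
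$$Y=\theta ww^\top+(I-ww^\top)^{1/2}Y_0(I-ww^\top)^{1/2},\tag{12}$$
where $Y_0$ is independent of $w$ and distributed as an $n_{\sf o}\times n_{\sf o}$ corner of $J$. We have $w^\top w\to pI$. Put $u=w(w^\top w)^{-1/2}$.

The range of $P-P_1$ is the projection of the range of $\Psi$ onto the zero-sum vectors supported on $V_{\sf obs}$. These form a hyperplane of $\mathcal S$, and the remaining coordinate of $\Psi$ is $o(1)$. Hence $\|P-P_1-uu^\top\|_F\to0$.

**The spectral measure.** Let $\mathrm{sc}$ be the semicircle law with mean $a=-\beta(1-2p)$ and variance $b^2=p(1-p)(1-\beta^2)$. Its transform $g(z)=\int(z-\lambda)^{-1}d\,\mathrm{sc}$ satisfies $1/g=z-a-b^2g$. By Wachter's theorem [15], the empirical spectral law of $Y_0$ converges to the law $\nu_0$, of mean $-\beta$, whose transform is given by
$$1/g_0=z+\beta-p(1-\beta^2)g.\tag{13}$$
Rotation invariance gives $u^\top(z-Y_0)^{-1}u\to g_0(z)I$ for nonreal $z$.

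Work in a basis beginning with $u$. Up to $o(1)$ in norm, (12) replaces the leading block $A$ of $Y_0$ by $p\theta I+(1-p)A$ and multiplies the off-diagonal blocks by $\sqrt{1-p}$. The Schur complement formula then gives $u^\top(z-Y)^{-1}u\to g_*(z)I$, where
$$\frac1{g_*}=p(z-\theta)+\frac{1-p}{g_0}=\frac1g-tb,\qquad t=R_\beta^{-1/2}.\tag{14}$$
By Stieltjes inversion, the corresponding law $\nu_*$ has density $1/(1+t^2-ty)$ with respect to $\mathrm{sc}$, where $y=(\lambda-a)/b$. It also has one atom, of mass $(1-t^{-2})_+=1-R$.

**The Bayes risk.** Let $E_\lambda$ be the spectral projectors of $Y$. The law of $(u,Y)$ is invariant under orthogonal maps of $\mathcal S$, so $\mathbb E[uu^\top|Y]$ commutes with every $E_\lambda$. Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[uu^\top|Y]\big\|_F^2\le\mathbb E\sum_\lambda\|u^\top E_\lambda u\|_F^2.$$

Consider the positive measure on $\mathbb R^2$ with mass $\mathrm{tr}(u^\top E_\lambda u\,u^\top E_{\lambda'}u)$ at $(\lambda,\lambda')$. It has total mass $k$ and converges weakly to $k\,\nu_*\otimes\nu_*$. The sum above is its mass on the diagonal, a closed set. So the right side has upper limit at most $k(1-R)^2$. The Bayes risk is therefore at least $k-k(1-R)^2-o(1)$, which proves (5). ∎

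### E. Proof of Proposition 4(b)

Now $p<\beta^2\le1/9$, so $t<1$. Draw $s$ uniformly among balanced sign vectors, and use the covariance in (11) with $\Psi=s/\sqrt N$.

Let $L_0$ be the Laplacian with weight $1$ within communities and weight $\epsilon'$ across them. Put $L=L_0-\epsilon'\Pi$. For small $\epsilon'>0$ this is a Laplacian with $v_2=\Psi$, $\delta^\star=\epsilon'N$ and $\lambda_3\ge N/2$. The instance thus belongs to the class.

Condition on $V_{\sf obs}$ and reveal $\sum_{i\in V_{\sf obs}}s_i$, which is $O(N^{2/3})$ with probability $1-o(1)$. In this section, write $n$ for $n_{\sf o}$. Then $s_{\sf o}$ is uniform on a slice of the cube, and $\|w\|^2=p_N\to p$ is deterministic. For two points of the slice, $\langle u,u'\rangle=\langle s_{\sf o},s'_{\sf o}\rangle/n+o(1)$ uniformly. Equations (12)–(14) still hold.

For any unit $u$, let $\mathbb P_u$ be the law of (12) with $w=\sqrt{p_N}\,u$. Let $\mathbb Q$ be its average over the sphere, and let $\mathcal L_u=d\mathbb P_u/d\mathbb Q$.

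**Step 1: the likelihood.** We use two facts that hold because $\lim r_\pm/n>1$. First, $Y_0$ has density proportional to $\prod_\pm\det(I\pm Y_0)^{(r_\pm-n-1)/2}$ on $\|Y_0\|<1$ [16]. Second, its extreme eigenvalues converge to $a\pm2b$ [17].

Here $a-2b>-1$, $a+2b<1/2$ and $p\theta<1/3$. So $\|Y\|\le c_2<1$ with probability $1-o(1)$. For such $Y$, the determinant lemma shows that, as a function of $u$,
$$\mathcal L_u\ \propto\ \prod_\pm\big(1-p_N(1\pm\theta)\,u^\top(I\pm Y)^{-1}u\big)_+^{(r_\pm-n-1)/2}.\tag{15}$$

Call $Y$ typical if $\|Y\|\le c_2$ and its empirical law is within $o(1)$ of $\nu_0$ in Lévy distance. For typical $Y$, let $\mathcal G_Y$ be the set of unit vectors whose spectral measure is within $o(1)$ of $\nu_*$. Otherwise let $\mathcal G_Y$ be empty. The two tolerances are chosen in this order and tend to zero slowly enough. Then $\mathbb P_u(u\in\mathcal G_Y)\to1$.

On $\mathcal G_Y$, both bases in (15) converge uniformly to positive constants. One exceeds $1$, and by (14) the other is $(1-p)g_*(-1)/g_0(-1)$. So $\mathcal L_u$ varies by a factor $e^{o(n)}$ on $\mathcal G_Y$.

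Let $\sigma=d\nu_*/d\nu_0$, extended to a positive continuous function on $[-1,1]$. Put
$$\Sigma=\sigma(Y),\qquad D=-\tfrac12\int\log\sigma\,d\nu_0.$$
By the law of large numbers, the direction of an $\mathcal N(0,\Sigma)$ vector lies in $\mathcal G_Y$ with probability $1-o(1)$. Its density relative to the uniform law is $(\det\Sigma)^{-1/2}(u^\top\Sigma^{-1}u)^{-n/2}$. On $\mathcal G_Y$ we have $u^\top\Sigma^{-1}u=1+o(1)$. Thus $\mathcal G_Y$ has uniform measure $e^{-nD+o(n)}$. Since $\mathcal L_u$ averages to one over the sphere,
$$\mathcal L_u\le e^{nD+o(n)}\quad\text{on }\mathcal G_Y.\tag{16}$$

**Step 2: a bound on $D$.** Inverting (13) gives
$$\omega:=\frac{d\nu_0}{d\,\mathrm{sc}}=\frac c{1-\lambda^2},\qquad c=(1-p)(1-\beta^2)\ge\frac{64}{81}.$$
Evaluating (13) gives $\pm g_0(\pm1)=(1-p)/(1\pm\beta-2p)$, and $\int\omega\,d\nu_0=c\,(g_0(1)-g_0(-1))/2$. Also
$$\int(1+t^2-ty)\,d\nu_0=1+t^2+\frac{2p}{1-p}\le\frac2{1-p}.$$
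Apply Jensen's inequality to each factor of $1/\sigma=\omega\,(1+t^2-ty)$. This yields
$$e^{2D}\le\sum_\pm\frac{(1-\beta^2)(1-p)}{1\pm\beta-2p}\le(1-\beta^2)\Big(1+\frac1{1-4\beta^2}\Big)\le\frac{112}{45},$$
by monotonicity first in $p\le\beta^2$ and then in $\beta\le1/3$. Hence $D<0.46$.

**Step 3: the second moment.** For $|\langle u,u'\rangle|=x$, define $\Phi(x)=\mathbb E_{\mathbb Q}[\mathcal L_u\mathcal L_{u'};\,u,u'\in\mathcal G_Y]$. By (16), $\Phi(x)\le e^{nD+o(n)}$. We now improve this for $x\le0.9$, taking $\langle u,u'\rangle=x$ by symmetry.

Under $\mathbb Q$, given the spectrum, $(u,u')$ is a uniformly rotated pair in the eigenbasis of $Y$. Take independent $f_\pm\sim\mathcal N(0,(1\pm x)I/n)$. Their Gram–Schmidt frame is uniform and independent of their Gram matrix, which concentrates. Compare $f_\pm$ with $(u\pm u')/\sqrt2$. The probability that $u,u'\in\mathcal G_Y$ is then at most twice the probability that
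$$\|f_\pm\|^2=1\pm x+o(1),\qquad\sum_\pm f_\pm^\top\Sigma^{-1}f_\pm=2+o(1).$$

For $\tau\ge0$, change the covariances of $f_+$ and $f_-$ to $\Sigma/n$ and $(\Sigma^{-1}+c\tau I)^{-1}/n$. On the displayed event, the ratio of the old density to the new one is
$$(1-x^2)^{-n/2}\,\det\Sigma\,\det(I+c\tau\Sigma)^{-1/2}\,e^{nc\tau(1-x)/2+o(n)}.$$
This ratio bounds the probability of the event. Using (16) twice and $\det\Sigma=e^{-2nD+o(n)}$,
$$\frac{\log\Phi(x)}n\le-\frac12\log(1-x^2)-\frac12\Big[\int\log(1+c\tau\sigma)\,d\nu_0-c\tau(1-x)\Big]+o(1).$$

We have $\omega\ge c$, and $\omega\log(1+A/\omega)$ increases with $\omega$ for $A\ge0$. So the integral is at least
$$c\int\log\frac{1+t^2+\tau-ty}{1+t^2-ty}\,d\,\mathrm{sc}.$$
Choose $\tau=x/(1-x)-t^2x$. The numerator becomes $(1+t_1^2-t_1y)/(1-x)$ with $t_1=t(1-x)$. Expanding $\log|1-re^{\mathrm i\varphi}|^2$ in a Fourier series gives $\int\log(1+r^2-ry)\,d\,\mathrm{sc}=r^2/2$ for $|r|\le1$. The bracket is therefore at least $c\,[-\log(1-x)-x-t^2x^2/2]$. Uniformly for $x\le0.9$, we obtain
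$$\frac{\log\Phi(x)}n\le\psi(x)+o(1),\qquad\psi(x)=-\frac12\log(1-x^2)-\frac{32}{81}\sum_{j\ge3}\frac{x^j}j.$$

**Step 4: comparison with the prior.** The slice contains a fraction $e^{-o(n)}$ of the cube. So for two independent prior draws, each of the at most $n+1$ overlap values $x$ has probability at most $e^{-n\mathcal I(x)+o(n)}$, where
$$\mathcal I(x)=\tfrac12\sum_\pm(1\pm x)\log(1\pm x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
For $x\ge0.9$ we have $\mathcal I(x)>0.49>D$. For $0<x\le0.9$, the inequality $x^{2j-1}\ge x^{2j}/0.9$ gives
$$\mathcal I(x)-\psi(x)\ge\sum_{j\ge2}\frac{x^{2j}}{2j(2j-1)}\Big[\frac{32}{81}\Big(\frac{2j}{0.9}+2j-1\Big)-(2j-2)\Big].$$
At $x=0.9$ this is an equality, and its value exceeds $0.05$. The coefficients change sign once, from positive to negative. Hence the series is positive throughout $(0,0.9]$.

Consequently, for each $x_0>0$ there is $c_3>0$ such that independent prior draws satisfy, for large $n$,
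$$\mathbb E\big[\Phi(|\langle u,u'\rangle|);\ |\langle u,u'\rangle|\ge x_0\big]\le e^{-2c_3n}.\tag{17}$$

**Step 5: no recovery.** Let $\bar{\mathcal L}$ be the prior average of $\mathcal L_u$. Let $u$ be the truth and $u'$ a posterior draw. Their joint law with $Y$ has density $\mathcal L_u\mathcal L_{u'}/\bar{\mathcal L}$ relative to two independent prior draws and $\mathbb Q$.

Both vectors lie in $\mathcal G_Y$ with probability $1-o(1)$. The event $\bar{\mathcal L}<e^{-c_3n}$ has probability at most $e^{-c_3n}$. By (17), the probability that $|\langle u,u'\rangle|\ge x_0$ therefore tends to zero.

As $x_0$ was arbitrary,
$$\mathbb E\big\|\mathbb E[s_{\sf o}s_{\sf o}^\top|Y]\big\|_F^2=\mathbb E\langle s_{\sf o},s'_{\sf o}\rangle^2=o(n^2).$$
Every sign estimator then satisfies $\mathbb E\langle\hat s,s_{\sf o}\rangle^2\le n\,\mathbb E\|\mathbb E[s_{\sf o}s_{\sf o}^\top|Y]\|_F=o(n^2)$, so weak recovery is impossible. ∎
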